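\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bn}{\mathbf{n}}
\newcommand{\Zb}{\overline{Z}}

\begin{document}

\title{{\bf Sharp Bound for the Set of Means Missed under Optional Stopping in Bounded Exponential Families and Its Applications in Point Estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optional stopping can make a fixed-sample confidence interval miss any one value of the mean. We determine how many values it can spoil at once, for Chen's explicit interval of level $1-\delta$ and data from a natural exponential family on $[0,1]$. Fix $a\in(0,1)$ and consider the set of means at which the interval fails with probability at least $a$. Its largest Lebesgue measure, over all such families and all stopping rules, is $(1-a)^{(1+o(1))/\kappa}$ as $\delta\to0$, where $\kappa=\delta\sqrt{\ln(2/\delta)/\pi}$. A Bernoulli example attains this value. As an application, we find the asymptotically exact replacement for the union bound over stages in multistage estimation, when all stopping rules are admitted and a set of means of small measure is exempted.
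\end{abstract}

\section{Introduction}

The size of a sample often depends on the data, whereas a confidence interval is usually derived for a size fixed in advance. Chen \cite{Chen} obtained an explicit interval for a bounded mean from the inequalities of Hoeffding \cite{Hoeffding} and Massart \cite{Massart}, and built multistage estimation plans on it. With $s$ stages, he takes intervals of level $1-\zeta\delta$ and requires $s\zeta<1$. With infinitely many stages, the error levels must eventually decrease geometrically. He also allows random stage sizes and proposes to combine the interval with inverse sampling. This raises the question of how much coverage survives when the interval is used, with no correction, at an arbitrary stopping time.

At a single value of the mean, nothing survives. By the law of the iterated logarithm, one can sample until that value is excluded \cite{Anscombe}. For rules that stop by time $N\geq2$, an inequality of Garivier \cite{Garivier} bounds the error probability by $e\lceil\ln(2/\delta)\ln N\rceil\delta$, which is useless for large $N$. Intervals valid at all times must be wider by a factor of order $\sqrt{\ln\ln n}$; see \cite{DH}. On the other hand, posterior distributions do not depend on the stopping rule \cite{ELS}, so coverage averaged over a smooth prior is well behaved. The closest earlier work that we know is that of Woodroofe \cite{Woodroofe}, who expanded such averages for exponential families. Averaging and Markov's inequality bound the measure of the set of means with error probability at least $a$ by $\delta/a$, up to logarithmic factors.

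We show that, in every natural exponential family on $[0,1]$, this set is exponentially smaller, and we find the exact exponent of the worst case as $\delta\to0$. Theorem \ref{t1} is an explicit bound for every $\delta$. Theorem \ref{t2} is the sharp asymptotic bound, and Theorem \ref{t3} is a matching example. No bound involves the number of stages or the sample size. In Section 5 we deduce what becomes of the condition $s\zeta<1$ if a set of means of measure $h$ is exempted. For fixed $\delta$ and $h\to0$, the factor $s$ can be replaced by an explicit multiple of $\ln(1/h)\sqrt{\ln\ln(1/h)}$, and no smaller multiple works for all stopping rules.

The upper bounds compare the exceptional set with a prior built from its one-sided Hardy--Littlewood maximal functions. This was suggested by the classical fact that the balayage of a Carleson measure has bounded mean oscillation, and so is exponentially integrable \cite[Chapter VI]{Garnett}. The only tool we take from that subject is the rising sun lemma of Riesz \cite{Riesz}. The example is a repeated significance test, which we analyze by the mixture method of Lai and Siegmund \cite{LS}.

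\section{Explicit Bound}

Let $Z_1,Z_2,\ldots$ be i.i.d.\ observations in $[0,1]$, and let $\Zb_n$ be the mean of the first $n$. For $\delta\in(0,1)$, put $\lambda=\ln\frac2\delta$ and $c=\frac9{2\lambda}$. When $\Zb_n=z$, Chen's limits $L=L_n$ and $U=U_n$ are
\[
L,\;U\;=\;z+\frac{3}{4+nc}\left[1-2z\mp\sqrt{1+ncz(1-z)}\right].
\]
Write $v(u)=u(1-u)$. The limits are the roots of the quadratic equation $n(u-z)^2=2\lambda v(\frac{z+2u}3)$. Hence a point $u\in(0,1)$ lies outside $(L,U)$ if and only if $H(u)\geq\lambda$, where
\begin{equation}\label{H}
H(u)=\frac{n(u-z)^2}{2v(q)}\geq 2n(u-z)^2,\qquad q=\frac{z+2u}{3}.
\end{equation}

Let $Q$ be any nondegenerate law on $[0,1]$, and let $\alpha<\beta$ be the extreme points of its support. The \emph{family} generated by $Q$ consists of the probability laws $e^{\theta x-\psi(\theta)}Q(dx)$, $\theta\in\mathbb R$. We index it by the mean $\mu=\psi'(\theta)$, which ranges over $I=(\alpha,\beta)$. The Bernoulli laws form one such family. The variance $V(\mu)$ satisfies
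\begin{equation}\label{V}
0<V(\mu)\leq(\mu-\alpha)(\beta-\mu)\leq v(\mu),\qquad |V'(\mu)|\leq1,
\end{equation}
the last because $V'$ is the third central moment divided by $V$. Given $n$ and $\Zb_n=z\in[\alpha,\beta]$, let $f(u)$ be the likelihood of the mean $u\in I$ relative to $Q$. Since $d\theta/d\mu=1/V$,
\begin{equation}\label{score}
-(\ln f)'(u)=\frac{n(u-z)}{V(u)}.
\end{equation}

A stopping time $\bn$ takes values in $\{1,2,\ldots,\infty\}$. It may use auxiliary randomization, independent of the data, whose law does not depend on $\mu$. Its error probability is
\[
p(\mu)=\Pr{}_\mu\{\bn<\infty,\ \mu\notin(L_{\bn},U_{\bn})\}.
\]
Throughout, $S$ is a Borel subset of $I$ with Lebesgue measure $|S|>0$, and $\ln^+x=\max(\ln x,0)$.

\begin{theorem}\label{t1}
Let $\delta\in(0,1)$ and $B=\frac{2(\lambda+1)}{e^\lambda-1}=\frac{(\lambda+1)\delta}{1-\delta/2}$. For every family, every stopping time and every $S$,
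\[
\frac1{|S|}\int_Sp(\mu)\,d\mu\leq B\left[1+\ln^+\frac1{(\lambda+1)|S|}\right].
\]
Consequently, for every $a>B$,
\[
|\{\mu\in I:p(\mu)\geq a\}|\leq\frac{e^{1-a/B}}{\lambda+1}.
\]
\end{theorem}

For example, let $\delta=0.001$. Whatever the stopping rule, the means with error probability at least $0.2$ have measure less than $3\times10^{-11}$, whereas $\delta/a=5\times10^{-3}$. The proof rests on three lemmas, the first of which eliminates the stopping rule.

\begin{lemma}\label{dual}
Let $w\geq0$ be a Borel function on $I$ such that $\int_{S\setminus(L,U)}f\leq\int_Iwf$ for every $n$ and every $z\in[\alpha,\beta]$. Then $\int_Sp\leq\int_Iw$ for every stopping time.
\end{lemma}

\begin{proof}
By change of measure and Tonelli's theorem,
\begin{align*}
\int_Sp&=\sum_n\mathbb E_Q\left[1_{\{\bn=n\}}\int_{S\setminus(L_n,U_n)}f\right]
\leq\sum_n\mathbb E_Q\left[1_{\{\bn=n\}}\int_Iwf\right]\\
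&=\int_Iw(\mu)\Pr{}_\mu\{\bn<\infty\}\,d\mu\leq\int_Iw.\qedhere
\end{align*}
\end{proof}

The weight $w$ will be built from the one-sided maximal functions
\[
M_S^+(y)=\sup_{u>y}\frac{|S\cap(y,u)|}{u-y},\qquad
M_S^-(y)=\sup_{u<y}\frac{|S\cap(u,y)|}{y-u},\qquad y\in\mathbb R.
\]

\begin{lemma}[Riesz]\label{sun}
For $0<t<1$, the set $\{M_S^+>t\}$ is open and bounded and contains almost every point of $S$. Each of its components $C$ satisfies $|S\cap C|=t|C|$. In particular, $|\{M_S^+>t\}|=|S|/t$. The same holds for $M_S^-$.
\end{lemma}

\begin{proof}
Let $g(y)=|S\cap(-\infty,y)|-ty$. The set in question consists of those $y$ for which $g(u)>g(y)$ for some $u>y$. It is open because $g$ is continuous, and bounded because $S$ is bounded. The rising sun lemma \cite{Riesz} states that $g$ takes equal values at the two ends of each bounded component of such a set. This is the identity $|S\cap C|=t|C|$. Finally, $M_S^+=1$ at every density point of $S$.
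\end{proof}

We treat only the part of $S$ above $U$. The part below $L$ is handled by replacing $Z$ with $1-Z$, which exchanges the roles of $M^+_S$ and $M^-_S$. Fix $n$ and $z$ with $U<\beta$, since otherwise there is nothing to bound. Then $z<U$ and $U\in I$. Put
\[
d=U-z,\qquad T=\int_{S\cap[U,\beta)}f,\qquad r=-(\ln f)'-H'.
\]

\begin{lemma}\label{like}
For $z<u<\beta$, with $q$ as in (\ref{H}),
\begin{equation}\label{r}
r(u)=n(u-z)\left[\frac1{V(u)}-\frac1{v(u)}\right]
+\frac{n(u-z)^3}{9}\left[\frac1{uq^2}+\frac1{(1-u)(1-q)^2}\right],
\end{equation}
and both terms are nonnegative. Moreover,
\begin{align}
f(u)&\leq f(U)\,e^{-\lambda(u-U)/d}&&(U\leq u<\beta),\label{out}\\
f(y)&\geq f(U)\exp\left(\frac{\lambda(U-y)}d+\int_y^Ur\right)&&(z<y\leq U),\label{in}\\
T&\leq f(U)\,M_S^+(y)\left(U-y+\frac d\lambda\right)&&(y<U).\label{tail}
\end{align}
\end{lemma}

\begin{proof}
Let $\phi(u)=1/v(u)=1/u+1/(1-u)$. Since $u-q=(u-z)/3$, we have $H'(u)=n(u-z)[\phi(q)+(u-q)\phi'(q)]$. Direct calculation gives
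\[
\phi(u)-\phi(q)-(u-q)\phi'(q)=(u-q)^2\left[\frac1{uq^2}+\frac1{(1-u)(1-q)^2}\right].
\]
With (\ref{score}) this proves (\ref{r}), and nonnegativity follows from (\ref{V}).

The function $H$ is convex, because $x^2/y$ is convex in $(x,y)$ and nonincreasing in $y>0$, while $v(q)$ is concave in $u$. Also $H(z+)=0$ and $H(U)=\lambda$. Hence $H'\geq\lambda/d$ on $[U,\beta)$, and $H(y)\leq\lambda(y-z)/d$ on $(z,U]$. Integrating $-(\ln f)'=H'+r$ gives (\ref{out}) and (\ref{in}). By (\ref{out}) and Tonelli's theorem,
\begin{equation}\label{layer}
T\leq f(U)\int_U^\infty|S\cap[U,u]|\;\frac\lambda d\,e^{-\lambda(u-U)/d}\,du .
\end{equation}
Since $|S\cap[U,u]|\leq M_S^+(y)(u-y)$, we obtain (\ref{tail}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $\sigma=1/(\lambda+1)$. By (\ref{out}), $T\leq f(U)d/\lambda$. Combining this with (\ref{tail}), we have
\[
T\leq f(U)\,d\,\frac{\lambda+1}{\lambda}\,\min\{M_S^+(y),\sigma\}\qquad(z<y<U).
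\]
Multiply by $f(y)$ and integrate over $(z,U)$. By (\ref{in}), $\int_z^Uf\geq f(U)d(e^\lambda-1)/\lambda$, so
\[
T\leq\frac B2\int_z^U\min\{M_S^+,\sigma\}\,f .
\]
By symmetry, Lemma \ref{dual} applies with $w=\frac B2[\min\{M_S^+,\sigma\}+\min\{M_S^-,\sigma\}]$. By Lemma \ref{sun} and $|I|\leq1$,
\[
\int_Sp\leq\int_Iw\leq B\int_0^\sigma\min\left\{1,\frac{|S|}t\right\}dt\leq B|S|\left[1+\ln^+\frac\sigma{|S|}\right].
\]
For the second assertion, take $S=\{p\geq a\}$ if this set has positive measure. Then $\ln^+(\sigma/|S|)\geq a/B-1>0$.
\end{proof}

\section{Sharp Bound}

For small $\delta$, the constant $B\sim\lambda\delta$ can be lowered to
\[
\kappa=\delta\sqrt{\lambda/\pi}=2e^{-\lambda}\sqrt{\lambda/\pi},
\]
and the logarithm can be replaced by a power.

\begin{theorem}\label{t2}
For every $\eta>0$ there is $\delta_0>0$ such that, for all $\delta<\delta_0$, every family, every stopping time and every $S$,
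\[
\frac1{|S|}\int_Sp(\mu)\,d\mu\leq(1+\eta)\left(1+\kappa-|S|^\kappa\right).
\]
\end{theorem}

In this section $o(1)$ refers to $\lambda\to\infty$, uniformly in the family, $n$, $z$ and $S$. We keep the notation of Lemma \ref{like} and put
\[
\Delta=\int_{z+d/2}^{z+2d/3}r,\qquad
J=[z-d\lambda^{-1/4},\,z+d\lambda^{-1/4}],\qquad K=[z+d/2,\,z+3d].
\]
When $\Delta$ is large, the tail $T$ is negligible. The next lemma shows that otherwise the likelihood is nearly Gaussian.

\begin{lemma}\label{gauss}
Suppose that $\Delta<\ln\lambda$. For large $\lambda$, we have $[z-d,z+3d]\subset I$ and $nd^2=(2+o(1))\lambda v(z)$. On this interval,
\begin{equation}\label{quad}
-(\ln f)'(u)=(1+o(1))\,\frac{2\lambda(u-z)}{d^2}.
\end{equation}
Moreover,
\begin{equation}\label{bulk}
\frac\kappa2\int_Jf\geq(1-o(1))\,d\,f(U).
\end{equation}
\end{lemma}

\begin{proof}
Let $m=z+2d/3$ and $v_0=v(m)$. The equation $H(U)=\lambda$ reads $nd^2=2\lambda v_0$. For $u\in[z+d/2,m]$, we have $u,q\leq m$. Since $1-m\geq d/3$, we also have $1-u,\,1-q\leq1-z\leq3(1-m)$. As $\min(m,1-m)\leq2v_0$, the last bracket in (\ref{r}) is at least $1/(216v_0^3)$. The second and first terms of (\ref{r}) therefore give, respectively,
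\[
\Delta\geq\frac{\lambda d^2}{(216\,v_0)^2},\qquad
\Delta\geq\frac{\lambda v_0}6\left[\frac1{V(u_0)}-\frac1{v(u_0)}\right]\geq0
\]
for some $u_0\in[z+d/2,m]$.

The first inequality shows that $d=o(v_0)$. Since $|v'|\leq1$ on $[0,1]$, both $v(z)$ and $v(u_0)$ are $(1+o(1))v_0$. The second inequality then shows that $V(u_0)=(1+o(1))v_0$. By (\ref{V}), the distance from $u_0$ to either end of $I$ is at least $V(u_0)$, so $[z-d,z+3d]\subset I$. Since $|V'|\leq1$, we have $V=(1+o(1))v_0$ on this interval, and (\ref{quad}) follows from (\ref{score}).

By (\ref{quad}), $\int_Jf=(1+o(1))f(z)\,d\sqrt{\pi/\lambda}$. By (\ref{in}), $f(z)\geq e^\lambda f(U)$. These two facts give (\ref{bulk}).
\end{proof}

Define
\[
F=\max\{M_S^+,|S|\},\quad G=\max\{M_S^-,|S|\},\quad
w_+=\frac\kappa2F^{1+\kappa},\quad w_-=\frac\kappa2G^{1+\kappa}.
\]
In Theorem \ref{t1}, the tail was paid for by the weight inside the confidence interval. To reach the sharp bound, we also use the weight that surrounds the missed part of $S$.

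\begin{lemma}\label{pay}
Fix $\gamma\in(0,1)$ and suppose that $|S|^\kappa\geq\gamma$. The following hold for large $\lambda$, with the threshold and the $o(1)$ depending only on $\gamma$.

(i) If $\Delta\geq\ln\lambda$, then $T\leq\int_z^\beta w_+f$.

(ii) If $\Delta<\ln\lambda$, then $T\leq(1+o(1))\left[\int_Jw_+f+\int_K(w_++w_-)f\right]$.
\end{lemma}

\begin{proof}
Note that $\gamma\leq F^\kappa\leq1$.

(i) For $z<y\leq z+d/\lambda$, inequality (\ref{in}) gives $f(y)\geq\lambda e^{\lambda-1}f(U)$, and (\ref{tail}) gives $T\leq2d\,f(U)F(y)$. Hence
\[
T\leq2e^{1-\lambda}\int_z^{z+d/\lambda}Ff\leq\frac{2e}{\gamma}\sqrt{\frac\pi\lambda}\int_z^\beta w_+f .
\]

(ii) Let $t_0=\inf_JF$ and $A=\int_Jw_+f$. Taking the infimum over $y\in J$ in (\ref{tail}) gives $T\leq(1+o(1))\,t_0\,d\,f(U)$. Thus, by (\ref{bulk}),
\begin{equation}\label{A}
A\geq(1-o(1))\,t_0^{1+\kappa}d\,f(U)\geq(1-o(1))\,t_0^\kappa\,T .
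\end{equation}
The definition of $t_0$ also gives
\begin{equation}\label{dens}
|S\cap[U,u]|\leq t_0\,(u-z+d\lambda^{-1/4})\qquad(u\geq U).
\end{equation}
Let $S_1=S\cap[U,U+d]$, $T_1=\int_{S_1}f$ and $T_2=T-T_1$. Then $T_2$ is bounded by the right side of (\ref{layer}) with the integral taken over $u>U+d$. By (\ref{dens}), (\ref{A}) and $t_0^\kappa\geq\gamma$,
\begin{equation}\label{far}
T_2\leq4e^{-\lambda}t_0\,d\,f(U)=o(A).
\end{equation}

To bound $T_1$, we may assume $|S_1|>0$. By (\ref{dens}), $|S_1|\leq3t_0d$. Let $t_1=\min\{1,\lambda^2t_0\}$. For $t_1<t<1$, consider $\Omega_t=\{M_{S_1}^+>t\}$, which is a subset of $\{F>t\}$. By Lemma \ref{sun}, each component $C$ of $\Omega_t$ meets $S_1$ and has length at most $|S_1|/t\leq3d/\lambda^2$. Hence $C\subset K$. By (\ref{quad}), $|(\ln f)'|\leq7\lambda/d$ on $K$, so $f$ varies on $C$ by a factor of at most $e^{21/\lambda}$. Summing over the components and using $t|C|=|S_1\cap C|$, we get
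\[
t\int_{\Omega_t}f\geq e^{-21/\lambda}\,T_1 .
\]
Since $F^{1+\kappa}\geq\int_0^1t^\kappa1_{\{F>t\}}\,dt$, it follows that
\[
\int_Kw_+f\geq\frac\kappa2\,e^{-21/\lambda}\,T_1\int_{t_1}^1t^{\kappa-1}dt
=\frac12\,e^{-21/\lambda}(1-t_1^\kappa)\,T_1 .
\]
The same argument with $M_{S_1}^-$ gives the same bound for $\int_Kw_-f$. As $\lambda^{2\kappa}\to1$,
\[
\int_K(w_++w_-)f\geq(1-t_0^\kappa-o(1))\,T_1 .
\]
Adding (\ref{A}), we obtain $A+\int_K(w_++w_-)f\geq(1-o(1))T_1$. Together with (\ref{far}), this proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $\gamma=\eta/(1+\eta)$. If $|S|^\kappa<\gamma$, the asserted bound exceeds $1$. Otherwise, apply Lemma \ref{pay} to the part of $S$ above $U$ and its mirror image to the part below $L$. Write $d'=z-L$, $J'$ and $K'$ for the mirror images of $d$, $J$ and $K$.

We check that no weight is used twice. The upper part uses $w_+$ on $(z,\beta)$ in case (i). In case (ii), it uses $w_+$ on the disjoint sets $J$ and $K$, and $w_-$ on $K$. Of these sets, only $J$ extends below $z$. An overlap with the weight used by the lower part can therefore occur only on $J\cap K'$ or $J'\cap K$, and only when both parts are in case (ii). But then $d'/d=1+o(1)$ by Lemma \ref{gauss}, and both intersections are empty.

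Hence, for small $\delta$, Lemma \ref{dual} applies with $w=(1+\eta)(w_++w_-)$. By Lemma \ref{sun},
\[
\int_I(w_++w_-)\leq\kappa\int_0^1(1+\kappa)\,t^\kappa\min\left\{1,\frac{|S|}t\right\}dt
=|S|\left(1+\kappa-|S|^\kappa\right).\qedhere
\]
\end{proof}

\section{Extremal Example}

The bound of Theorem \ref{t2} is attained by a plan with finitely many deterministic stages, whose decisions depend only on the sample mean.

\begin{theorem}\label{t3}
Let $\delta\to0$, and let $h\in(0,1)$ vary so that $\ln(1/h)/\ln\lambda\to\infty$. Put $N=\lfloor(\lambda h)^{-2}\rfloor$ and $b=\sqrt{2\lambda}+1/\lambda$. For Bernoulli observations, let $\bn$ be the first $n\leq N$ with $\sqrt n\,|2\Zb_n-1|\geq b$, and let $\bn=N$ if there is none. Then, uniformly for $|\mu-\frac12|\leq\frac h2$,
\[
p(\mu)\geq\Pr{}_\mu\{2\bn(\Zb_{\bn}-\mu)^2\geq\lambda\}\geq(1-o(1))(1-h^\kappa).
\]
\end{theorem}

Under these assumptions $\kappa=o(1-h^\kappa)$, so Theorems \ref{t2} and \ref{t3} agree to a factor $1+o(1)$. We need a boundary crossing estimate of a classical kind \cite{LS}. We include its proof because it must hold for arbitrarily long horizons.

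\begin{lemma}\label{cross}
Let $W_n$ be a simple symmetric random walk, and let $b$ be as above. If $\lambda\to\infty$ and $\ln N/\ln\lambda\to\infty$, then
\[
\Pr\{|W_n|<b\sqrt n\ \text{ for all }1\leq n\leq N\}\leq N^{-(1-o(1))\kappa/2}.
\]
\end{lemma}

\begin{proof}
Put $b'=b(1+2\lambda^{-2})$, so that $b'^2/2=\lambda+o(1)$. We first consider one block of time. Let $N_0\geq\lambda^4$ and $N_1$ be integers such that $\ell=\ln(N_1/N_0)$ satisfies $\ell\leq\lambda$ and $\ell/\ln\lambda\to\infty$. Let $\tau$ be the first $n\geq N_0$ with $|W_n|\geq b'\sqrt n$, and let $D=\{N_0<\tau\leq N_1\}$. We claim that, uniformly in $N_0$,
\begin{equation}\label{block}
\Pr(D)\geq(1-o(1))\,\kappa\ell/2 .
\end{equation}

Let $P^\theta$ give the steps $\pm1$ the probabilities $e^{\pm\theta}/(2\cosh\theta)$, and let
\[
\Theta=\{\theta:\lambda N_1^{-1/2}\leq|\theta|\leq N_0^{-1/2}\}.
\]
For $\theta\in\Theta$, the mean of $W_{N_0}$ is at most $\sqrt{N_0}$ in absolute value, and that of $W_{N_1}$ is at least $\lambda\sqrt{N_1}/2$. By Chebyshev's inequality, $P^\theta(D)=1-o(1)$ uniformly on $\Theta$. Hence
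\begin{equation}\label{mix}
(1-o(1))(\ell-2\ln\lambda)=\int_\Theta P^\theta(D)\frac{d\theta}{|\theta|}
=\mathbb E\left[1_D\int_\Theta e^{\theta W_\tau-\tau\ln\cosh\theta}\frac{d\theta}{|\theta|}\right].
\end{equation}
On $\Theta$ we have $\ln\cosh\theta\geq\theta^2/2-\theta^4/12\geq(1-1/N_0)\theta^2/2$. Let $\tau'=(1-1/N_0)\tau$ and $x=|W_\tau|/\sqrt{\tau'}$. On $D$ we have $0\leq|W_\tau|-b'\sqrt\tau\leq1$, so $x^2/2=\lambda+o(1)$. Substitute $y=\theta\sqrt{\tau'}\,\mathrm{sgn}(W_\tau)$ and split the inner integral at $y=1$. Since $\int_\Theta d\theta/|\theta|\leq\lambda$, that integral is at most
\[
\lambda e^x+e^{x^2/2}\int_1^\infty e^{-(y-x)^2/2}\,\frac{dy}y
=(1+o(1))\,e^\lambda\frac{\sqrt{2\pi}}x=(1+o(1))\frac2\kappa .
\]
Inserting this in (\ref{mix}) proves (\ref{block}).

Now let $R=\lfloor\exp(\min\{\lambda,\sqrt{\ln N\ln\lambda}\})\rfloor$ and $k=\lfloor\ln N/\ln R\rfloor$. Then $\ln R/\ln\lambda\to\infty$ and $k\ln R\sim\ln N$. For $m=R^j$ with $0\leq j<k$, apply (\ref{block}) to the walk $W_{m+i}-W_m$, with $N_0=\lceil\lambda^4\rceil m$ and $N_1=(R-1)m$. Here $\ell\sim\ln R$. If $|W_m|<b\sqrt m$ and $|W_{m+i}-W_m|\geq b'\sqrt i$ for some $i\in[N_0,N_1]$, then
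\[
|W_{m+i}|>b\sqrt i+2b\lambda^{-2}\sqrt i-b\sqrt m\geq b\sqrt i+b\sqrt m\geq b\sqrt{m+i}.
\]
So a walk that stays inside the boundary must avoid $k$ independent events, each of probability at least $(1-o(1))(\kappa/2)\ln R$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
The first inequality follows from (\ref{H}). Let $W_n=n(2\Zb_n-1)$, and let $D$ be the event that the boundary is reached by time $N$. Let $|\mu-\frac12|\leq\frac h2$. On $D$, since $h\sqrt N\leq1/\lambda$,
\[
2\sqrt{\bn}\,|\Zb_{\bn}-\mu|\geq b-h\sqrt N\geq\sqrt{2\lambda}.
\]
It remains to bound $\Pr_\mu(D)$ from below. On $D$ we have $|W_{\bn}|\leq b\sqrt N+1$. With $t=2\mu-1$, the log likelihood ratio of $\mu$ to $\frac12$ is therefore
\[
\frac{\bn}2\ln(1-t^2)+\frac{W_{\bn}}2\ln\frac{1+t}{1-t}=O\left(Nh^2+hb\sqrt N+h\right)=o(1).
\]
Also $\ln N\sim2\ln(1/h)$. By Lemma \ref{cross},
\[
\Pr{}_\mu(D)\geq(1-o(1))\left(1-h^{(1-o(1))\kappa}\right)\geq(1-o(1))(1-h^\kappa),
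\]
where the last step uses the concavity of $1-e^{-x}$.
\end{proof}

\begin{corollary}
Fix $a\in(0,1)$. As $\delta\to0$, the supremum of $|\{\mu:p(\mu)\geq a\}|$ over all families and all stopping times is $(1-a)^{(1+o(1))/\kappa}$.
\end{corollary}

\begin{proof}
Theorem \ref{t2} with $S=\{p\geq a\}$ gives $|S|^\kappa\leq1-a+o(1)$. Conversely, fix $\eta>0$ and take $h=(1-a)^{(1+\eta)/\kappa}$ in Theorem \ref{t3}. For small $\delta$, we get $p\geq a$ on an interval of length $h$.
\end{proof}

\section{Applications in Point Estimation}

The stopping rules of \cite{Chen} for absolute, relative and mixed precision are designed so that the estimate is accurate whenever the final interval covers $\mu$. Consider any plan with this property that uses the interval of Section 2, at level $1-\zeta\delta$, at every stage. There may be infinitely many stages, and their sizes may be random. The probability that the plan stops with an inaccurate estimate is at most $p(\mu)$, computed with $\zeta\delta$ in place of $\delta$.

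For $h\in(0,1)$, call $\zeta\in(0,1/\delta)$ \emph{admissible} if $|\{\mu:p(\mu)>\delta\}|\leq h$ for every family and every stopping time. Let $\zeta^*(\delta,h)$ be the supremum of the admissible values. The next theorem takes the place of the condition $s\zeta<1$.

\begin{theorem}\label{t4}
Let $\delta,h\in(0,1)$. A number $\zeta\in(0,1/\delta)$ is admissible if
\[
\zeta\,\ln\frac{2e}{\zeta\delta}\,\ln\frac eh\leq1-\frac{\zeta\delta}2 .
\]
Moreover, for fixed $\delta$ and $h\to0$,
\begin{equation}\label{zeta}
\zeta^*(\delta,h)\sim\frac{\sqrt\pi\,\ln\frac1{1-\delta}}{\delta\,\ln\frac1h\,\sqrt{\ln\ln\frac1h}} .
\end{equation}
\end{theorem}

\begin{proof}
In this proof $\lambda$, $B$ and $\kappa$ are computed with $\zeta\delta$. If $S=\{p>\delta\}$ has measure greater than $h$, then Theorem \ref{t1} gives $\delta<B\ln(e/h)$. The stated condition excludes this.

Next, let $\zeta$ be the right side of (\ref{zeta}) multiplied by a constant $\gamma>0$. As $h\to0$, we have $\lambda\sim\ln\ln(1/h)$ and $\kappa\ln(1/h)\to\gamma\ln\frac1{1-\delta}$. Thus $\kappa\to0$, and both $h^\kappa$ and $(2h)^\kappa$ tend to $(1-\delta)^\gamma$.

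If $\gamma<1$, Theorem \ref{t2} shows that the average of $p$ over any set of measure greater than $h$ is at most $1-(1-\delta)^\gamma+o(1)<\delta$. So $\zeta$ is admissible for small $h$. If $\gamma>1$, Theorem \ref{t3} gives a rule with $p\geq1-(1-\delta)^\gamma-o(1)>\delta$ on an interval of length $2h$. So $\zeta$ is not admissible for small $h$. For a given stopping time, $p$ is nondecreasing in $\zeta$, and (\ref{zeta}) follows.
\end{proof}

Our bounds also control the mean square error of the stopped sample mean. Let
\[
\mathcal R(\mu)=\mathbb E_\mu\left[2\bn(\Zb_{\bn}-\mu)^2;\ \bn<\infty\right].
\]
For a fixed sample size, $\mathcal R\leq\frac12$. Shin, Ramdas and Rinaldo \cite[Example 3]{SRR} observed that stopping can make this normalized risk arbitrarily large at a given distribution. Within a family, this can happen only on a doubly exponentially small set.

\begin{theorem}\label{t5}
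For every family, every stopping time and every $t\geq2$,
\[
|\{\mu:\mathcal R(\mu)\geq t\}|\leq\exp\left(1-\frac{e^{t-1}}{4(t+1)}\right).
\]
Conversely, for each $\eta>0$ and all sufficiently large $t$, there is a bounded stopping time for Bernoulli observations such that $\mathcal R\geq t$ on an interval of length $\exp(-e^{(1+\eta)t})$.
\end{theorem}

\begin{proof}
Suppose that $S=\{\mathcal R\geq t\}$ has positive measure. Let $\lambda\geq1$. By (\ref{H}) and Theorem \ref{t1}, the average over $S$ of $\Pr_\mu\{\bn<\infty,\ 2\bn(\Zb_{\bn}-\mu)^2\geq\lambda\}$ is at most $4(\lambda+1)e^{-\lambda}\ln(e/|S|)$. Integrating over $\lambda\geq t-1$, we obtain
\[
t\leq\frac1{|S|}\int_S\mathcal R\leq t-1+4(t+1)e^{1-t}\ln\frac e{|S|},
\]
which gives the first assertion. For the second, apply Theorem \ref{t3} with $\lambda=(1+\eta)t$ and $h=\exp(-e^\lambda)$. Then $h^\kappa=\exp(-2\sqrt{\lambda/\pi})\to0$, so $\mathcal R\geq(1-o(1))\lambda\geq t$ on an interval of length $h$.
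\end{proof}

Two limits of these results should be noted. First, the value (\ref{zeta}) is optimal for the class of all stopping rules. A particular rule may tolerate a larger $\zeta$, and we do not claim that the rules of \cite{Chen} are extremal.

Second, the exponential family cannot be replaced by an arbitrary collection of bounded laws indexed by their means. For $\mu\in(0,1)$, let $Z$ have mean $\mu$ and take the two values $0$ and $(1+\mu)/2$. The first nonzero observation reveals $\mu$. One can then sample until $2n(\Zb_n-\mu)^2\geq\lambda$, which happens almost surely by the law of the iterated logarithm. This single stopping rule has error probability $1$ at every $\mu$.

\end{document}
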